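# A Sharp Threshold for the Worst-Case Running Time of Vector Simulated Annealing Falsification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vector Simulated Annealing (SA) searches for an unsafe trajectory of a hybrid automaton by minimizing a discrete and a continuous distance in lexicographic order. Abbas and Fainekos proved that it converges and asked for a finite-time guarantee. We show that the answer depends on $M$, the largest variation of the continuous distance at a fixed discrete distance. For symmetric proposals, a uniform start and $M<1$, a suitable constant temperature finds a counterexample in about $(m/\gamma)^{1/(1-M)}$ simulations. Here $m$ is the largest discrete distance and $\gamma>0$ is a spectral rate for descent on the discrete distance alone. Our main result is a family of automata, searched with the Hit-and-Run sampler, on which no cooling schedule improves this exponent, even an adaptive one. For every $M\ge1$, the family contains automata on which vector SA needs time exponential in the dimension under every schedule, although $m/\gamma$ is polynomial and SA on a scalarized objective takes polynomial time.

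## I. INTRODUCTION

A falsification tool is useful only if it finds an unsafe behavior within its simulation budget. For hybrid automata, the search is commonly guided by two quantities: the number $k$ of jumps that separate a trajectory from the unsafe location, and its distance $r$ to the next guard. The way they are combined affects how many simulations are needed.

The vector SA algorithm of [2] decides on a move using $k$ if the move changes $k$, and using $r$ otherwise. Abbas and Fainekos [1], building on Bélisle [3], proved its convergence in probability. They motivated the algorithm by the saturation that occurs when $(k,r)$ is compressed into one number. They left open whether it admits a finite-time guarantee, as scalar SA does for bounded measurable objectives [4].

Lower bounds for SA often use entropy barriers [5], which also obstruct Markov chains on radial landscapes in high dimension [6]. The closest lower bounds to ours are those of Chen, Mikulincer, Reichman and Wein [7], which cover adaptive temperatures for the independent set problem. In software testing, Arcuri [8] studied how the normalization of a continuous distance affects search when it is added to a discrete one. These works concern scalar objectives. We know of no published running-time lower bound for the acceptance rule of [2].

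In this paper, we determine how far the convergence theorem of [1] can be strengthened to a worst-case time bound. Suppose that descent on $k$ alone takes about $1/\gamma$ steps per value of $k$, and that $r$ varies by at most $M$ at each value. If $M<1$, the continuous distance can raise this cost to the power $1/(1-M)$ under every schedule, and essentially no further under the best one. If $M\geq1$, it can turn a polynomial cost into an exponential one.

In our examples, the sublevel sets of $k$ are convex and $r$ takes only two nonzero values. On the instances where vector SA is exponential and $1/\gamma$ is polynomial, the scalarization considered in [1] takes polynomial time. Moving an example across the threshold only requires changing the unit of one clock.

**Notation.** Lebesgue measure is written $\mu$, and $B(\varrho)$ is the closed Euclidean ball of radius $\varrho$ about the origin of $\mathbb R^n$. We write $\mathrm E[X;A]$ for $\mathrm E[X\mathbf 1_A]$. The letters $c,C$ denote positive absolute constants.

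## II. PROBLEM FORMULATION

### A. Falsification with two distances

We use the setting of [1]. A deterministic hybrid automaton is simulated over a finite horizon from a point $x$ of a compact set $\mathcal D\subset\mathbb R^d$ of positive measure. The robustness of $x$ is $V(x)=(k(x),r(x))$, where:

- $k(x)$ is the least graph distance from a visited location to the location of the unsafe set $\mathcal U$.
- $r(x)$ is the distance from the trajectory to the next guard on a shortest path to that location, or to $\mathcal U$ if $k(x)=0$.

We assume that $V$ is measurable and that $k\in\{0,\dots,m\}$. The set of counterexamples is $F=\{V=(0,0)\}$. Put $S_{-1}=F$ and $S_j=\{k\le j\}$. The sets $L_j=S_j\setminus S_{j-1}$, $0\le j\le m$, are the *layers*.

### B. Two parameters of an instance

Candidates are drawn from a Markov kernel $R$ on $\mathcal D$ with a symmetric density $q(x,y)$.

**Definition 1 (Spread):** The *spread* $M$ is the supremum of $|r(x)-r(y)|$ over pairs $x,y$ in the same layer.

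**Definition 2 (Descent rate):** The *descent rate* is the largest $\gamma\in[0,1]$ such that

$$\frac12\iint_{S_j\times S_j}(f(x)-f(y))^2q(x,y)\,dx\,dy\ \ge\ \gamma\int_{S_j}f^2\tag{1}$$

for every $j$ and every $f\in L^2(S_j)$ that vanishes on $S_{j-1}$.

To interpret $\gamma$, start uniformly in $L_j$ and accept exactly the candidates in $S_j$. The probability of still being in $L_j$ after $t$ steps is at most $(1-\gamma)^t$. The values of $r$ outside $F$ do not affect $\gamma$. Also $\gamma\ge\mu(F)\inf q$, which is positive if $\mu(F)>0$ and condition C4 of [1] holds.

**Problem 1:** How many simulations does vector SA need to reach $F$, in the worst case, given $m$, $\gamma$ and $M$?

## III. SIMULATED ANNEALING

### A. Traditional SA

At state $x$ and temperature $\tau$, traditional SA on a real objective $Y$ accepts a candidate $y\sim R(x,\cdot)$ with probability $\min\{1,e^{-(Y(y)-Y(x))/\tau}\}$. The inverse logit scalarization of [1] is

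$$Y_a=k+2\tanh(r/(2a)),\qquad a>0.$$

### B. SA for a vector function

Put $\alpha=e^{-1/\tau}$. Vector SA accepts $y$ with probability

$$\Pi(x,y)=\begin{cases}\min\{1,\alpha^{k(y)-k(x)}\}&\text{if }k(y)\ne k(x),\\ \min\{1,\alpha^{r(y)-r(x)}\}&\text{if }k(y)=k(x).\end{cases}$$

A *schedule* is any rule that chooses $\tau\in(0,\infty]$ before each candidate is drawn. It may use the whole past, extra randomness and complete knowledge of the automaton. It need not cool. It may also replace any step by a restart from a fresh uniform point.

The initial state $x_0$ is uniform on $\mathcal D$, and $T=\min\{t:x_t\in F\}$. A candidate in $F$ is always accepted, so $T$ is also the first time a counterexample is simulated. Let $N_*$ be the least $N\ge1$ for which some schedule achieves $\Pr[T\le N]\ge1/2$.

Our examples use Hit-and-Run [9], the sampler suggested in [1]. It picks a uniform direction and then a uniform point on the chord of $\mathcal D$ through $x$ in that direction. In the interior of a convex body its density is

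$$q(x,y)=\frac{2}{d\,\nu_d\,\mathrm{ch}(x,y)\,\|x-y\|^{d-1}},\tag{2}$$

where $\nu_d$ is the volume of the unit ball and $\mathrm{ch}(x,y)$ is the length of the chord. This density is symmetric and bounded away from zero.

## IV. A FINITE-TIME GUARANTEE

We begin with the upper bound that Section V will match. Its proof combines a layer-by-layer analysis, as in the fitness-level method [10], with the bounded-perturbation argument of Holley and Stroock [11].

**Theorem 1:** Let $q$ be symmetric, $M<1$, $\gamma>0$ and $0<\delta\le1/2$. Suppose that

$$N\ge(2\xi\ln\xi)^{1/(1-M)},\qquad\text{where }\ \xi=\frac{6(m+1)}{\gamma\delta(1-M)}.$$

Then vector SA, started uniformly and run at the constant temperature $1/\ln(2N/\delta)$, satisfies $\Pr[T>N]\le\delta$.

*Proof:* Put $Z=2N/\delta\ge4$ and $\theta=\gamma Z^{-M}$. Since $y\ge\xi\ln y$ for $y\ge2\xi\ln\xi$, taking $y=Z^{1-M}$ gives

$$\theta N\ge3(m+1)\ln Z.\tag{3}$$

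We use only three properties of a step from $L_j$:

- (P1) Candidates in $S_{j-1}$ are accepted.
- (P2) A candidate $y\in L_j$ is accepted with probability $\min\{1,\omega(y)/\omega(x)\}$, for a weight $\omega$ with values in $[Z^{-M},1]$.
- (P3) Candidates outside $S_j$ are accepted with probability at most $1/Z$.

For vector SA, the weight is $\omega=Z^{-(r-\inf_{L_j}r)}$. By (P3), the probability of moving to a higher layer during $N$ steps is at most $\delta/2$.

On $L^2(\mathcal D\setminus F)$, let $P$ be the part of the transition operator that stays in the current layer, including rejections. Let $Q$ be the part that moves to a lower layer. The kernel of $Q$ is dominated by the symmetric Markov kernel $R$, so $\|Q\|\le1$.

On each layer, $P$ is self-adjoint for the weight $\omega$. By (P1), (P2) and (1),

$$\begin{aligned}\langle f,f-Pf\rangle_\omega&\ge\frac12\iint_{L_j\times L_j}(f(x)-f(y))^2q(x,y)\min\{\omega(x),\omega(y)\}\,dx\,dy\\&\quad+\int_{L_j}f(x)^2\omega(x)R(x,S_{j-1})\,dx\ \ge\ \theta\|f\|_\omega^2.\end{aligned}$$

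Since $|\langle f,Pf\rangle_\omega|\le\langle|f|,P|f|\rangle_\omega$, the weighted norm of $P$ is at most $1-\theta$. Hence $\|P^t\|\le Z^{1/2}e^{-\theta t}$ in the unweighted norm.

The probability of avoiding $F$ for $N$ steps without moving to a higher layer is at most $\|(P+Q)^N\|$. Expand this power. Words with more than $m$ factors $Q$ vanish. There are at most $(N+1)^m\le Z^m$ other words, and each has norm at most

$$Z^{(m+1)/2}e^{-\theta(N-m)}\le Z^{(3m+1)/2}e^{-\theta N}.$$

By (3), the total is at most $1/Z\le\delta/2$. ■

## V. A LOWER BOUND FOR EVERY SCHEDULE

Fix $0<\epsilon<1/4$ and $M>0$. Let $n$ and $J$ be integers with

$$1/\epsilon\le J\le\frac{\epsilon n}{11\ln n}.\tag{4}$$

Throughout, $n$ exceeds a threshold that depends only on $\epsilon$. Set

$$\Delta=n/J,\quad u_j=1+j/J,\quad\zeta=n^{-2},\quad\eta=n^{-5},\quad I=\lceil2J\ln n\rceil,\quad m=5J+I.$$

The search space is $\mathcal D=B(6)\times B(1)\subset\mathbb R^{2n}$. Write $x=(v,z)$ and $u=\|v\|$, and call $x$ *confined* if $\|z\|\le\zeta$. Define convex bodies $K_0\subset\dots\subset K_m=\mathcal D$ by

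$$K_j=B(u_j)\times B(\zeta)\ \ (0\le j\le5J),\qquad K_{5J+i}=B(6)\times B(\zeta^{1-i/I})\ \ (1\le i\le I).$$

For $1\le j\le5J$, the *rim* $A_j$ consists of the confined points with $u_j-\eta\le u\le u_j$. The objective is

$$k(x)=\min\{j:x\in K_j\},\qquad r(x)=\begin{cases}0&\text{on }K_0,\\3M&\text{on the rims},\\4M&\text{elsewhere.}\end{cases}\tag{5}$$

Thus $F=K_0$, $S_j=K_j$, $m\le n$, and the spread is $M$. The Appendix constructs an automaton $\mathcal H(n,J,M)$ that has this robustness and meets the conditions that [1] places on the system.

**Theorem 2:** With the Hit-and-Run sampler, $\mathcal H(n,J,M)$ has descent rate $\gamma\ge n^{-12}e^{-\Delta}$. For every schedule and every $N\ge1$, vector SA started uniformly satisfies

$$\Pr[T\le N]\le\begin{cases}N\left(e^{-\epsilon^2n/3}+e^{-(1-3\epsilon)\Delta/(1-M)}\right)&\text{if }M<1,\\ Ne^{-\epsilon^2n/3}&\text{if }M\ge1.\end{cases}$$

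Both corollaries below use Hit-and-Run and a uniform start.

**Corollary 1 (Exact exponent):** Fix $0<M<1$ and take $J=\lceil\sqrt n\rceil$. As $n\to\infty$, we have $m/\gamma\to\infty$ and

$$N_*=(m/\gamma)^{(1+o(1))/(1-M)}.$$

**Corollary 2 (Threshold):** Take $J=\lfloor n/(66\ln n)\rfloor$ with $n$ large. Then $m/\gamma\le n^C$, and:

1. For $0<M\le1-(\ln n)/n$, we have $n^{c/(1-M)}\le N_*\le n^{C/(1-M)}$.
2. For $M\ge1$, we have $N_*\ge e^{cn}$.
3. For all $M>0$ and $a>0$, traditional SA on $Y_a$ at a suitable constant temperature reaches $F$ within $n^C$ steps with probability at least $1/2$.

The mechanism is as follows. From a rim, a step inward is accepted with probability $\alpha^M$. A step outward is accepted with probability $\alpha$, because the accompanying increase of $r$ is ignored. Volume grows outward, so about $e^\Delta$ inward steps from the rim must be accepted before the layer is crossed once. Net progress therefore needs $\alpha^{1-M}\lesssim e^{-\Delta}$, which is impossible for $M\ge1$. For $M<1$, a crossing then takes about $e^\Delta\alpha^{-M}\gtrsim e^{\Delta/(1-M)}$ steps.

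To prove the theorem, we construct one potential whose drift is controlled at every state and every temperature. Put

$$b=1+\epsilon,\quad\lambda=(1-\epsilon)n,\quad\kappa=e^{(1-2\epsilon)\Delta},\quad\rho=4n^{-2},\quad\Gamma=\frac{\kappa}{256n^{10}}.$$

For large $n$ we have $\lambda b\le n-1$ and $\eta<\rho<1/(2J)$. By (4), $e^{\epsilon\Delta}\ge n^{11}$, so $\Gamma\ge e^{(1-3\epsilon)\Delta}\ge1$. Define

$$g(u)=\kappa^{j-1}e^{-\lambda(u-1)}\quad(u_{j-1}<u\le u_j,\ j\in\mathbb Z),\qquad h(u)=\int_u^\infty g.$$

The function $e^{\lambda u}g(u)$ is nondecreasing, and $g(u+1/J)=e^{-\epsilon\Delta}g(u)$. The same identity holds for $h$, so

$$h(b)\le e^{-\epsilon\Delta\lfloor\epsilon J\rfloor}h(1)\le e^{-\epsilon^2n/2}h(1).\tag{6}$$

Write $g_j=g(u_j)$ and $\beta_j=64ng_j$. Since $\lambda\rho\le4/n$,

$$g\le2g_j\ \text{ on }[u_j-2\rho,u_j],\qquad g\ge\kappa g_j/2\ \text{ on }(u_j,u_j+\rho].\tag{7}$$

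In particular $h(u_j)\ge\rho\kappa g_j/2$, which gives

$$2\beta_j\le h(u_j)/\Gamma.\tag{8}$$

The potential is

$$\Psi(x)=\begin{cases}h(u_j)-\beta_j&\text{if }x\in A_j,\\h(u)&\text{if }x\text{ lies in no rim.}\end{cases}$$

It satisfies $0\le\Psi(x)\le h(u)$ everywhere, and $\Psi\ge h(1)$ on $F$.

A Hit-and-Run candidate has the form

$$x'=(v',z')=(v+s\sigma e_1,\ z+se_2).$$

Here $e_1,e_2$ are uniform unit vectors in $\mathbb R^n$, $\sigma^2$ is a ratio of two independent $\chi^2_n$ variables, and $e_1,e_2,\sigma$ are independent. Given these, $s$ is uniform on the interval where $x'\in\mathcal D$. Write $u'=\|v'\|$.

Call the direction *regular* if $\sigma\le2$. Chernoff's bound with parameter $3/16$ gives

$$\Pr[\sigma>2]=\Pr[\sigma<1/2]\le\left(\tfrac58\cdot\tfrac52\right)^{-n/2}=(4/5)^n.\tag{9}$$

We also use that, for any fixed unit vector $e_0$,

$$\Pr[\langle e_1,e_0\rangle\ge1/n]\ge1/3.\tag{10}$$

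This holds because $\sqrt n\langle e_1,e_0\rangle$ is asymptotically standard normal.

The theorem follows from three lemmata, proved in the subsections below.

**Lemma 1:** $\gamma\ge n^{-12}e^{-\Delta}$.

**Lemma 2:** Let $\|v\|=u$ and $w\ge0$, let $e$ be a uniform unit vector, and put $U=\|v+we\|$.

(a) Suppose $u\le b$. Let $\hat h$ be an indefinite integral of $-\hat g$, where $\hat g>0$ and $e^{\lambda y}\hat g(y)$ is nondecreasing. Then $\mathrm E\,\hat h(U)\le\hat h(u)$.

(b) If $w\le\rho$ and $1\le u<u_j-\eta$, then

$$\Pr[U>u_j]\le(2\rho/\eta)\Pr[u_j-\eta\le U\le u_j].$$

(c) If $x'$ is uniform on $\mathcal D$, or is a candidate from a state with $u>b$, then $\mathrm E\,h(u')\le nh(b)$.

**Lemma 3:** Let $\chi=\Gamma^{-1/(1-M)}$ if $M<1$, and $\chi=0$ otherwise. For every $x\notin F$ with $u\le b$, and at every temperature,

$$\mathrm E\big[\Pi(x,x')(\Psi(x')-\Psi(x));\ \sigma\le2\big]\le\chi h(1).\tag{11}$$

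*Proof of Theorem 2:* Let $W_t=\Psi(x_{\min(t,T)})$ if all directions drawn up to time $\min(t,T)$ are regular, and $W_t=0$ otherwise. Lemma 2(c) gives $\mathrm EW_0\le nh(b)$.

Condition on the past and on the schedule's choice for the next step. Because $\Psi\ge0$, the expected increase of $W_t$ is at most $nh(b)+\chi h(1)$. This follows from Lemma 2(c) for a restart or a state with $u>b$, and from Lemma 3 otherwise.

If $T\le N$ and all directions are regular, then $W_N\ge h(1)$. Markov's inequality, (6) and (9) now give

$$\Pr[T\le N]\le N(4/5)^n+(N+1)ne^{-\epsilon^2n/2}+N\chi.$$

For large $n$ this implies the stated bounds. ■

### A. Proof of Lemma 1

The ball walk of radius $\delta_0$ in a convex body $K\subset\mathbb R^d$ proposes a uniform point within distance $\delta_0$ and accepts it if it lies in $K$. We use the following published result. Suppose $\delta_0\le\operatorname{diam}K$ and the acceptance probability is at least $p$ from every point. Then the conductance is at least

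$$\frac{cp^2\delta_0}{\sqrt d\,\operatorname{diam}K}$$

[12, Sec. 5]. By Cheeger's inequality [13], the spectral gap is at least a constant times the square of the conductance.

Take $K=K_j$ and $\delta_0=n^{-3}$. Both factors of $K_j$ are balls of radius at least $n^{-2}$. A component $y$ of the state can leave its ball only if $\|y\|\ge n^{-2}/2$. In that case, a displacement of length $l\le n^{-3}$ whose cosine with $y$ is at most $-1/n$ changes $\|y\|^2$ by at most $l(l-2\|y\|/n)\le0$.

The directions of the two components of the displacement are independent and uniform, so (10) gives $p\ge1/9$. Since $\operatorname{diam}\mathcal D<13$, the spectral gap is at least $cn^{-7}$.

By (2), $q$ is at least $n^{-4}/13$ times the proposal density of the ball walk. The left side of (1) is therefore at least $cn^{-11}\int_{K_j}(f-\bar f)^2$, where $\bar f$ is the mean of $f$ on $K_j$. For $j\ge1$ and $f$ vanishing on $K_{j-1}$, Cauchy–Schwarz gives

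$$\int_{K_j}(f-\bar f)^2\ge\frac{\mu(K_{j-1})}{\mu(K_j)}\int_{K_j}f^2\ge e^{-\Delta}\int_{K_j}f^2.$$

The last step holds because exactly one radius changes from $K_{j-1}$ to $K_j$, by a factor of at most $e^{1/J}$. The layer $L_0$ is empty, so this proves the lemma.

### B. Proof of Lemma 2

In (a) and (b) we may assume $u,w>0$. The cosine between $v$ and $e$ has density proportional to $(1-t^2)^{(n-3)/2}$. After a change of variables, $U$ has density

$$\varphi(y)\propto y\Big[\big((u+y)^2-w^2\big)\big(w^2-(y-u)^2\big)\Big]^{(n-3)/2},\qquad|u-w|<y<u+w.\tag{12}$$

*(a)* Suppose $t>0$ and $\varphi(u-t)>0$. Then $t<w<2u-t$, so $u+t$ also lies in the support. We have

$$\frac{\varphi(u+t)}{\varphi(u-t)}=\frac{u+t}{u-t}\left[\frac{(2u+t)^2-w^2}{(2u-t)^2-w^2}\right]^{\frac{n-3}2}\ge\left(\frac{u+t}{u-t}\right)^{\frac{n-1}2}\ge e^{(n-1)t/u}\ge e^{\lambda t}.$$

For the first inequality, the bracket increases with $w$, and we replaced $w$ by $t$.

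Integrating $\hat g(y-t)\le e^{\lambda t}\hat g(y)$ over $[u,u+t]$ gives

$$\hat h(u-t)-\hat h(u)\le e^{\lambda t}\big(\hat h(u)-\hat h(u+t)\big).$$

So each pair $u\pm t$ contributes a nonpositive amount to $\mathrm E\,\hat h(U)-\hat h(u)$. All unpaired values exceed $u$ and also contribute nonpositively.

*(b)* We may assume $u_j<u+w$. For $u\le y_1\le y_2<u+w$, the factor $w^2-(y-u)^2$ in (12) is no larger at $y_2$ than at $y_1$. Since $u\ge1$ and $w\le\rho$,

$$\frac{\varphi(y_2)}{\varphi(y_1)}\le(1+\rho)\left(\frac{2+\rho}{2-\rho}\right)^{n/2}\le2.$$

Now compare $(u_j,u+w)$, which has length at most $\rho$, with $[u_j-\eta,u_j]$.

*(c)* Let $\phi$ be the angle between $v$ and $e_1$. Every candidate has $u'\ge u\sin\phi$. The density of $\sin\phi$ is proportional to $y^{n-2}$ times the increasing function $(1-y^2)^{-1/2}$, so $\Pr[\sin\phi\le y]\le y^{n-1}$. For $u>b$ and $0\le t\le b$, it follows that

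$$\Pr[u'<b-t]\le(1-t/b)^{n-1}\le e^{-\lambda t}.$$

For a uniform point this probability is $((b-t)/6)^n$, which obeys the same bound. Since $h(b-t)\le e^{\lambda t}h(b)$,

$$\mathrm E\,h(u')\le h(b)\left(1+\int_0^b\lambda e^{\lambda t}\Pr[u'<b-t]\,dt\right)\le(1+\lambda b)h(b)\le nh(b).$$

### C. Proof of Lemma 3

The constraint $\|z'\|\le1$ forces $|s|\le2$. For a regular direction this already implies $u'\le b+4<6$. So the chord is determined by $z$ and $e_2$ alone.

Consequently, conditional on $(\sigma,e_2,s)$ with $\sigma\le2$, the point $z'$ is fixed and $v'=v+we$, where $w=\sigma|s|$ and $e$ is uniform. Lemma 2 applies under this conditioning. We record two facts.

- If $x'$ is not confined, then $V(x')$ depends only on $z'$. Hence $\Pi(x,x')$ does not depend on $e$.
- If $x$ and $x'$ are both confined, then $|s|\le2\zeta$. Hence $w\le\rho$.

*Case 1: $x$ is not confined.* Every confined candidate lowers $k$ and is accepted. So $\Pi$ never depends on $e$. We have $\Psi(x)=h(u)$ and $\Psi(x')\le h(u')$, and Lemma 2(a) shows that the left side of (11) is nonpositive.

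*Case 2: $x$ is confined and lies in $L_j\setminus A_j$.* Candidates that are not confined contribute nonpositively, as in Case 1. Fix $(\sigma,e_2,s)$ for which $x'$ is confined.

Let $\hat g=g$ up to $u_j$ and $\hat g=g/\kappa$ beyond $u_j$. Put $\hat h(y)=h(u_j)+\int_y^{u_j}\hat g$. This removes the jump of $g$ at $u_j$, and $e^{\lambda y}\hat g(y)$ is still nondecreasing. Moreover, $\hat h=h$ up to $u_j$, and $\hat g\le2g_j$ within distance $\rho$ of $u_j$.

If $u'\le u_j$, then $V(x')\le V(x)$ and the candidate is accepted. In that case

$$\Psi(x')-\Psi(x)\le\hat h(u')-\hat h(u)-\beta_j\mathbf 1[x'\in A_j].$$

If $u'>u_j$, then at any temperature

$$\Pi(x,x')(\Psi(x')-\Psi(x))\le0\le\hat h(u')-\hat h(u)+2\rho g_j.$$

Average over $e$. By Lemma 2(a) and (b), the contribution is at most

$$2\rho g_j\Pr[u'>u_j]-\beta_j\Pr[x'\in A_j]\le\left(\frac{4\rho^2g_j}{\eta}-\beta_j\right)\Pr[x'\in A_j]=0.$$

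*Case 3: $x\in A_j$.* Candidates in $A_j$ do not change $\Psi$. Confined candidates have $u'\ge u_j-2\rho>u_{j-1}$, so no regular candidate lowers $k$. Every candidate outside $A_j$ is therefore accepted with probability at most $\alpha^{\min(M,1)}$.

By (7), every $y\ge u_j-2\rho$ satisfies

$$h(y)-\Psi(x)\le4\rho g_j+\beta_j\le2\beta_j.$$

Taking $y=u'$ bounds the increase of $\Psi$ for each confined candidate. For the other candidates, $\Pi$ does not depend on $e$. Lemma 2(a) and the choice $y=u$ then give the same bound after averaging over $e$.

Next we find an event on which $\Psi$ falls substantially. Let $G$ be the event that $\sigma\le2$, $x'$ is confined and $u'\ge u+2\eta$. On $G$ we have $u_j+\eta\le u'\le u_j+\rho$. So $x'\in L_{j+1}$, the acceptance probability is exactly $\alpha$, and (7) gives

$$\Psi(x')-\Psi(x)\le\beta_j-\eta\kappa g_j/2.$$

We claim that $\Pr[G]\ge n^{-4}$. With probability at least $1/2$ we have $1/2\le\sigma\le2$. Independently, with probability at least $2/3$ we have $|\langle z,e_2\rangle|\ge\|z\|/n$. When this holds, the values of $s$ for which $x'$ is confined form an interval of length

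$$2\sqrt{\zeta^2-\|z\|^2+\langle z,e_2\rangle^2}\ge2\zeta/n.$$

The whole chord has length at most 2 in the parameter $s$. So, with conditional probability at least $\zeta/(2n)$, the candidate is confined and $|s|\ge\zeta/(2n)$. Finally, with probability at least $1/3$, we have $\langle v,e\rangle\ge u/n$. Together these events imply

$$u'\ge u+w/n\ge u+n^{-4}/4\ge u+2\eta.$$

Thus $\Pr[G]\ge n^{-3}/18\ge n^{-4}$, as claimed.

The left side of (11) is therefore at most

$$2\beta_j\alpha^{\min(M,1)}-\alpha n^{-4}\eta\kappa g_j/2=2\beta_j\left(\alpha^{\min(M,1)}-\Gamma\alpha\right).$$

For $M\ge1$ this is nonpositive. For $M<1$ it is positive only if $\alpha<\Gamma^{-1/(1-M)}$. By (8), it is then at most

$$2\beta_j\Gamma^{-M/(1-M)}\le h(1)\Gamma^{-1/(1-M)}.$$

This proves Lemma 3.

### D. Proof of the corollaries

For Corollary 1, $\Delta\sim\sqrt n$, and (4) eventually holds for every fixed $\epsilon$. Theorem 2 gives

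$$N_*\ge e^{(1-o(1))\Delta/(1-M)},\qquad m/\gamma\le n^{13}e^\Delta=e^{(1+o(1))\Delta}.$$

Theorem 1 with $\delta=1/2$ bounds $N_*$ by $((m/\gamma)\ln(2m/\gamma))^{1/(1-M)}$ times a constant depending on $M$. These bounds force $m/\gamma=e^{(1+o(1))\Delta}$ and prove the claim.

For Corollary 2, take $\epsilon=1/6$. Then $66\ln n\le\Delta\le67\ln n$, so $\gamma\ge n^{-79}$. Theorem 1 gives the upper bound in part 1. Theorem 2 gives

$$N_*\ge\tfrac14\min\{e^{n/108},\ n^{33/(1-M)}\},$$

with the second entry omitted if $M\ge1$. This proves part 2. It also proves the lower bound in part 1, where $n\ge(\ln n)/(1-M)$.

For part 3, put $y=3M/(2a)$. By concavity, the two values that $2\tanh(r/(2a))$ takes outside $F$ differ by at most

$$\frac{2y}{3\cosh^2y}\le\frac{2y}{3(1+y^2)}\le\frac13.$$

So $Y_a$ decreases whenever $k$ does, varies by at most $1/3$ within a layer, and increases by at least $2/3$ whenever $k$ increases. At temperature $2/(3\ln Z)$, traditional SA on $Y_a$ therefore satisfies (P1)–(P3) with $1/2$ in place of $M$. The proof of Theorem 1 then gives a polynomial bound. ■

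## VI. PRACTICAL CONSIDERATIONS

The acceptance rule uses one temperature for a count of jumps and for a physical distance, so its behavior depends on units. For fixed $n$ and $J$, the automata $\mathcal H(n,J,M)$ differ only in the unit of their clock. They have the same graph, the same counterexamples and the same partition of the initial set by location sequences. Yet Corollary 2 gives polynomial time at $M=0.99$ and exponential time at $M=1$. It was conjectured in [1] that larger parts in this partition lead to faster convergence. Our examples show that the partition alone cannot determine whether the search is efficient.

Normalizing $r$ to $[0,1]$ does not remove the obstruction. At $M=1$, the algorithm behaves identically until time $T$ if the values $3,4$ are replaced by $0,1$. Compressing $r$ into $[0,M_0]$ with $M_0<1$ does remove it, and Theorem 1 then gives the exponent $1/(1-M_0)$.

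These are worst-case statements. In our examples $r$ is misleading, and an informative $r$ may well accelerate the search. The polynomial degrees in Corollary 2 are large and have not been optimized.

The lower bound is for the standard Hit-and-Run kernel and does not cover adaptation of the step length. Using two temperatures in a fixed ratio only changes $M$. Two independent temperatures escape the bound, since they allow the algorithm to ignore $r$.

## VII. CONCLUSIONS

For symmetric proposals, a uniform start, positive descent rate and spread $M<1$, vector SA has a finite-time guarantee that is polynomial in $m/\gamma$. Its exponent $1/(1-M)$ cannot be improved by any schedule. For $M\ge1$ no guarantee polynomial in $m/\gamma$ and the dimension exists, even with Hit-and-Run and convex sublevel sets of $k$. Two questions remain: whether the same exponent is optimal when the step length is also adapted, and which checkable conditions on the guards ensure that $r$ helps.

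## VIII. APPENDIX

We construct $\mathcal H(n,J,M)$. Its continuous state is $(x,\vartheta)\in\mathbb R^{2n}\times\mathbb R$, with $\dot x=0$ and $\dot\vartheta=M$ in every location. Initially $x\in\mathcal D$ and $\vartheta=0$. As in the Nav0 experiment of [1], the search and the measure concern only the coordinates that are not fixed. Invariants are the whole space, resets are the identity, and a jump occurs as soon as its guard is entered.

The locations are $\mathsf{pass}_j$ for $0\le j\le m+1$, $\mathsf{rim}_j$ for $1\le j\le5J$, and $\mathsf{stop}_j$ for $1\le j\le m$. The initial location is $\mathsf{pass}_{m+1}$. Put $t_j=3(m-j)+1$, and let the horizon be $t_*=3m+2$. The edges are as follows, for each $1\le j\le m$ at which the locations exist.

| Edge | Guard |
|---|---|
| $\mathsf{pass}_{j+1}\to\mathsf{pass}_j$ | $\vartheta=Mt_j,\ x\in K_{j-1}$ |
| $\mathsf{pass}_{j+1}\to\mathsf{rim}_j$ | $\vartheta=M(t_j+1),\ x\in A_j$ |
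| $\mathsf{pass}_{j+1}\to\mathsf{stop}_j$ | $\vartheta=M(t_j+2)$ |
| $\mathsf{rim}_j\to\mathsf{pass}_{j-1}$ | $\vartheta=M(t_*+3)$ |
| $\mathsf{stop}_j\to\mathsf{pass}_{j-1}$ | $\vartheta=M(t_*+4)$ |
| $\mathsf{pass}_1\to\mathsf{pass}_0$ | $\vartheta=Mt_0$ |

The unsafe set is $\mathcal U=\{x\in K_0,\ \vartheta\ge Mt_*\}$, in location $\mathsf{pass}_0$.

Every edge lowers the index by one, and every location other than $\mathsf{pass}_0$ has an outgoing edge. So the index of a location is its graph distance to $\mathsf{pass}_0$.

A trajectory from $K_0$ reaches $\mathcal U$. A trajectory from $K_j\setminus K_{j-1}$ ends in $\mathsf{rim}_j$ if $x\in A_j$, and in $\mathsf{stop}_j$ otherwise. Its distance to the outgoing guard is smallest at the horizon, where it equals $3M$ or $4M$ respectively. The robustness is therefore (5).

Finally, we check the conditions on the system in [1]. The guards leaving a location are disjoint and the graph is acyclic, so the automaton is deterministic and non-Zeno. The set $\mathcal D$ is compact (C1). The minimum is attained exactly on the convex body $K_0$, which is a single part of the partition by location sequences (C2, C7).

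The guards are closed, the flow is constant and the resets are continuous, which gives the conditions A1–A3 used for C8. The continuous trajectory is $(x,Mt)$ and the jump times are constant on each part, so the conclusion of [1, Prop. 1] also holds directly.
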